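# The Limits of Scenario Grouping with Optimized Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grouping scenarios strengthens the nonanticipative relaxation of a stochastic program. Ryan, Ahmed, Dey and Rajan optimize the groups for fixed Lagrange multipliers, in which case the best pairing is a maximum weight matching. We determine how far this approach extends when the multipliers are optimized together with the groups. We consider two-stage programs with $K$ scenarios, $n$ first-stage variables and an explicitly listed first-stage feasible set. For every $\varepsilon>0$, it is NP-hard to distinguish instances in which a pairing closes the entire duality gap from instances in which no partition with groups of size at most $(1-\varepsilon)K$ closes any of it. For each fixed $P\ge2$, we locate a sharp threshold at group size $(P-1)n$. Slightly below it, no polynomial time algorithm guarantees a positive fraction of the best improvement available from groups of size $P$, unless $\mathsf P=\mathsf{NP}$. Slightly above it, a constant fraction is attainable. For $P=2$, the group size needed to recover a $1-1/L$ fraction in polynomial time is $\Theta(Ln)$, under the same complexity assumption.

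## 1 Introduction

The bound computed by scenario decomposition depends on two choices: which scenarios share a subproblem, and which multipliers price the relaxed nonanticipativity constraints. Dual decomposition [4] optimizes the multipliers for given groups. Ryan, Ahmed, Dey and Rajan [14] optimize the groups for given multipliers, using the costs of a list of candidate solutions. They solve the case of pairs by matching, prove NP-hardness for triples, and suggest approximation for large instances. A natural strengthening is to make both choices at once, that is, to seek the partition with the best Lagrangian dual bound.

We show that this strengthening is intractable already for pairs, even when every feasible solution has been evaluated in every scenario. Suppose that some pairing of the $K$ scenarios closes the whole duality gap. It is still NP-hard to find a partition that improves the ungrouped dual bound at all, even if a group may contain 99% of the scenarios.

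We then determine how large the groups must be for efficient approximation to become possible. Let $n$ be the number of first-stage variables. Let $\Delta_P$ be the largest improvement of the dual bound available from groups of size at most $P$. The table summarizes our results for an explicitly listed feasible set and fixed $P\ge 2$, $L\ge2$ and $\varepsilon\in(0,1)$. Here $c>0$ is an absolute constant and $c_P>0$ depends only on $P$.

| Benchmark | Group size allowed | Fraction of the benchmark | Proposition |
|---|---|---|---|
| $\Delta_P$ | $(1-\varepsilon)(P-1)n$ | any positive fraction is NP-hard | 4 |
| $\Delta_P$ | $(1+\varepsilon)(P-1)(n+1)+1$ | $c_P\,\varepsilon$ in polynomial time | 8 |
| $\Delta_2$ | $Ln$ | more than $1-c/L$ is NP-hard | 5 |
| $\Delta_2$ | $10L(n+1)$ | $1-1/L$ in polynomial time | 9 |

We close this section with earlier work on grouping and with the origins of our techniques.

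Bounds from group subproblems go back to Birge [3] and were developed for mixed integer programs in [16]. A recent survey is [11]. Escudero et al. [7] solve the Lagrangian dual over scenario clusters and study computationally how the bound depends on the number of clusters. After [14], optimization models for choosing groups were proposed for chance constrained programs [5] and in connection with scenario reduction [19]. The closest results to ours are Propositions 2 and 3 of [14], the matching algorithm and the hardness result mentioned above. There the objective is a sum of separate group values. Optimizing the multipliers couples the groups, and we know of no earlier hardness or approximation result for the coupled problem.

Our reductions start from Holmerin's theorem on 2-colorable hypergraphs [10]. They pass through a weak form of the rainbow coloring hardness of Guruswami and Lee [9], and they use expander replacement in the manner of Papadimitriou and Yannakakis [13]. The additional step is to make one color class a matching of an expander. Our algorithms use the rounding method of Beck and Fiala [2] and the counting argument behind the Shapley–Folkman lemma [18]. That lemma has long been used to bound duality gaps [1], and related sparsity arguments appear in optimization with several budgets [8]. Here these tools control the sizes of connected components.

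## 2 Scenario Grouping with Optimized Multipliers

We first define the grouping problem for the dual bound. We then develop the ingredients of the reductions and prove the two lower bounds. The section ends with a linear programming relaxation, on which the algorithms are based.

### 2.1 Preliminaries

Let $\mathcal K=\{1,\dots,K\}$ be the set of scenarios, and consider

$$z^*=\min\Big\{\sum_{k\in\mathcal K}f_k(x):x\in\mathcal X\Big\},\tag{1}$$

where $f_k$ is the cost in scenario $k$ multiplied by its probability. An *instance* consists of a list of the points of a finite set $\mathcal X\subset\mathbb Q^n$ and the table of rational values $f_k(x)$. In the terms of [14], the candidate set is all of $\mathcal X$, so the proxy used there is exact.

A *0-1 instance* has $\mathcal X\subseteq\{0,1\}^n$. Every such instance is a two-stage program with linear recourse and random costs. Indeed, each point of $\mathcal X$ is extreme in its convex hull, so

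$$f_k(x)=\min\Big\{\sum_{x'\in\mathcal X}f_k(x')y_{x'}:\ \sum_{x'}y_{x'}x'=x,\ \sum_{x'}y_{x'}=1,\ y\ge0\Big\}.$$

For $G\subseteq\mathcal K$, write $f_G=\sum_{k\in G}f_k$. The Lagrangian dual bound of a partition $\mathcal M$ of $\mathcal K$ is

$$D(\mathcal M)=\max\Big\{\sum_{G\in\mathcal M}\min_{x\in\mathcal X}\big(f_G(x)+\mu_G^\top x\big):\ \sum_{G\in\mathcal M}\mu_G=0\Big\}.\tag{2}$$

This is $\max_\lambda z^*_{\mathcal M}(\lambda)$ in the notation of [14], and it is the value of a linear program of polynomial size. Let $D_0$ be the bound of the partition into singletons. Merging groups cannot lower the bound, so $D_0\le D(\mathcal M)\le D(\{\mathcal K\})=z^*$.

### 2.2 Optimal dual grouping

The *improvement* of a partition is $\Delta(\mathcal M)=D(\mathcal M)-D_0$.

> *Dual grouping problem:* Given an instance and a maximum group size $P$, find a partition attaining
> $$\Delta_P=\max\{\Delta(\mathcal M):\ |G|\le P\ \text{ for all }G\in\mathcal M\}.\tag{3}$$

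A small example shows what fixed multipliers can miss. Let $K=4$, $\mathcal X=\{0,1\}^3$ and $u=x_2\oplus x_3$. Let $(f_1,\dots,f_4)$ equal $(u,1-u,0,0)$ when $x_1=0$, and $(0,0,u,1-u)$ when $x_1=1$. Then $z^*=1$. Every scenario has two solutions of cost zero with midpoint $(0,\frac12,\frac12)$, so $D_0=0$ and zero multipliers are optimal. With these multipliers every pair has optimal value zero, and all pairings appear useless. However, $f_{\{1,2\}}=1-x_1$ and $f_{\{3,4\}}=x_1$. Multipliers $1$ and $-1$ on $x_1$ raise the bound of this pairing to $1$.

### 2.3 Building blocks

A *test* is a finite nonempty set $U_j\subset\mathbb Q^K_+$. Its values on a group and on a partition are

$$\tau_j(G)=\min_{u\in U_j}\sum_{k\in G}u_k,\qquad \tau_j(\mathcal M)=\sum_{G\in\mathcal M}\tau_j(G).$$

Our first lemma builds a stochastic program from tests, using essentially one variable per test.

**Lemma 1.** *Fix positive integers $r$ and $q$. Given tests $U_1,\dots,U_J$ with at most $q$ vectors each, and a nonempty family $\mathcal A$ of $r$-element subsets of $\{1,\dots,J\}$, one can construct in polynomial time a 0-1 instance with $n=J+\lceil r\log_2q\rceil+1$ such that every partition satisfies*

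$$D(\mathcal M)=\min\Big\{1,\ \min_{A\in\mathcal A}\sum_{j\in A}\tau_j(\mathcal M)\Big\}.\tag{4}$$

*Proof.* Let $b=\lceil r\log_2q\rceil$. The feasible solutions are the pairs $x=(a,\beta)$, where $a\in\{0,1\}^J$ is either zero or the incidence vector $\mathbf 1_A$ of some $A\in\mathcal A$, and $\beta=(\beta_0,\dots,\beta_b)$ is any 0-1 vector. Set $f_k(0,\beta)=1/K$.

For each $A$, fix a map from $\{0,1\}^b$ onto $\prod_{j\in A}U_j$. If it sends $(\beta_1\oplus\beta_0,\dots,\beta_b\oplus\beta_0)$ to $(u^j)_{j\in A}$, set $f_k(\mathbf 1_A,\beta)=\sum_{j\in A}u^j_k$. Complementing $\beta$ changes no cost.

For the upper bound, fix $A$ and any multipliers summing to zero. For each group $G$, some $\beta$ and its complement both give cost $\sum_{j\in A}\tau_j(G)$. Averaging over these two solutions gives

$$\min_{x\in\mathcal X}\big(f_G(x)+\mu_G^\top x\big)\le\sum_{j\in A}\tau_j(G)+\mu_G^\top(\mathbf 1_A,\tfrac12\mathbf 1).$$

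The multiplier terms cancel when we sum over $G$. Also $D(\mathcal M)\le z^*\le1$.

For the lower bound, consider the affine functions

$$\varphi_G(a,\beta)=\sum_ja_j\tau_j(G)+\Big(1-\frac1r\sum_ja_j\Big)\frac{|G|}K,\qquad \varphi=\sum_{G\in\mathcal M}\varphi_G .$$

We have $\varphi_G\le f_G$ on $\mathcal X$. The multipliers $\mu_G=\nabla\varphi/|\mathcal M|-\nabla\varphi_G$ sum to zero and satisfy

$$f_G(x)+\mu_G^\top x\ge\varphi_G(0)+\frac{\varphi(x)-\varphi(0)}{|\mathcal M|}.$$

Hence $D(\mathcal M)\ge\min_{\mathcal X}\varphi$, which is the right side of (4). □

A graph $(V,E)$ has *expansion* $h$ if at least $h|S|$ edges leave every set $S\subseteq V$ with $|S|\le|V|/2$. The *density* of a subset is its size relative to the ground set. We use two known results.

> *Hypergraph coloring* ([10]; see also [15]): For every $\delta>0$, it is NP-hard to distinguish 4-uniform hypergraphs that have a 2-coloring without monochromatic edges from those in which every vertex set of density at least $\delta$ contains an edge.

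> *Expanders* (see [6, Section 2], after removing loops and parallel edges): There are constants $d_0\ge2$ and $h_0\in(0,1]$ such that, for every $N\ge2$, a simple graph with $N$ vertices, maximum degree at most $d_0$ and expansion $h_0$ can be constructed in time polynomial in $N$.

The next lemma combines them. Small groups will come from the matching in case (Y). In case (N), expansion will force a giant group.

**Lemma 2.** *There are absolute constants $d,r,h>0$ such that the following is NP-hard for every $\eta\in(0,1)$. Given a graph $H=(V,E)$ with maximum degree at most $d$ and expansion $h$, and a nonempty family $\mathcal C$ of $r$-element subsets of $E$, distinguish between these cases.*

*(Y) There is a matching $T\subseteq E$ such that every $C\in\mathcal C$ meets both $T$ and $E\setminus T$.*

*(N) Every set of at least $\eta|V|$ edges contains a member of $\mathcal C$.*

*Moreover, $|V|$ may be assumed to exceed any given constant.*

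*Proof.* Fix $t$ with $2^t\ge2d_0$, and put $r=16^t$ and $\delta=\eta/(td_0)$. Let $(Z,\mathcal R_1)$ be an instance of the hypergraph coloring problem with at least one edge. Taking disjoint copies preserves both cases, so $|Z|$ may exceed any given constant.

*More colors.* Define families $\mathcal R_i$ of subsets of $Z^i$ recursively. The members of $\mathcal R_{i+1}$ are the sets $\bigcup_{z\in R}\{z\}\times R_z$, where $R\in\mathcal R_1$ and $R_z\in\mathcal R_i$ for each $z\in R$. Members of $\mathcal R_i$ have $4^i$ elements.

In the colorable case, color $Z^i$ coordinate by coordinate. By induction, every member of $\mathcal R_i$ contains all $2^i$ colors.

In the other case, every subset of $Z^i$ of density at least $i\delta$ contains a member of $\mathcal R_i$. For the induction step, take a subset of $Z^{i+1}$ of density at least $(i+1)\delta$. At least a $\delta$ fraction of the first coordinates have fibers of density at least $i\delta$. These coordinates contain some $R\in\mathcal R_1$, and each of their fibers contains a member of $\mathcal R_i$.

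Write $W=Z^t$, $N=|W|$ and $\mathcal R=\mathcal R_t$.

*The graph.* Take an expander $Y$ on $W$, and let $V=W\times W$. The graph $H$ has *inner edges* $\{(a,b),(a,b')\}$ for $a\in W$ and $bb'\in E(Y)$, and *cross edges* $\{(a,b),(b,a)\}$ for $a\ne b$. Its maximum degree is at most $d=d_0+1$.

We check that $H$ has expansion $h=h_0/8$. Let $|S|\le N^2/2$. Let $B$ be the set of $a$ for which $S$ contains more than half of $\{a\}\times W$, and put $m=|S\,\triangle\,(B\times W)|$. At least $h_0m$ inner edges leave $S$, which suffices if $m\ge|S|/8$. Otherwise both $|B|$ and $N-|B|$ are at least $7|S|/(8N)$. Then $|B|(N-|B|)\ge7|S|/16$ cross edges leave $B\times W$. Cross edges are pairwise disjoint, so all but at most $m$ of these leave $S$. This again suffices.

*The family.* We call edge sets of the following two kinds *seeds*.

1. For $R\in\mathcal R$ and $bb'\in E(Y)$, the set of edges $\{(a,b),(a,b')\}$ with $a\in R$.
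2. For $R\in\mathcal R$ and sets $R_a\in\mathcal R$ with $a\notin R_a$, one for each $a\in R$, the set of edges $\{(a,b),(b,a)\}$ with $a\in R$ and $b\in R_a$.

A seed has at most $r$ edges. Let $\mathcal C$ consist of all $r$-element edge sets that contain a seed. Since $t$ is constant, the construction takes polynomial time.

*Case (Y).* Let $\sigma:W\to\{0,\dots,2^t-1\}$ take every value on each member of $\mathcal R$. Properly color the edges of $Y$ with colors from $\{1,\dots,2d_0-1\}$. Give each inner edge the color of the corresponding edge of $Y$, and give cross edges color $0$. This is a proper edge coloring of $H$.

Put an edge in $T$ if its color equals $\sigma(a)$ at each of its endpoints $(a,b)$. Then $T$ is a matching. A seed of the first kind meets $T$ because some $a\in R$ has the color of $bb'$. A seed of the second kind meets $T$ because $\sigma(a)=\sigma(b)=0$ for some $a\in R$ and $b\in R_a$. In both cases, an element of $R$ with a different color gives an edge outside $T$.

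*Case (N).* Here every subset of $W$ of density at least $\eta/d_0$ contains a member of $\mathcal R$. Let $F$ have at least $\eta N^2$ edges. We may assume $\eta N^2\ge r$, so it suffices to find a seed in $F$.

Suppose at least half of the edges of $F$ are inner edges. Since $Y$ has at most $d_0N/2$ edges, one of them has at least $\eta N/d_0$ copies in $F$. These copies contain a seed of the first kind.

Otherwise, the ordered pairs $(a,b)$ whose cross edge lies in $F$ have density at least $\eta$ in $W^2$. At least an $\eta/2$ fraction of the $a$ then have fibers of density at least $\eta/2$. As $\eta/2\ge\eta/d_0$, we obtain a seed of the second kind. □

We now turn $H$ into a set of scenarios. Given $P\ge2$ and $s\ge1$, subdivide each edge $e$ into a path with $2s+1$ edges. Enlarge each new edge by $P-2$ elements that belong to it alone. We call the resulting $P$-element sets *links*, and number them $\ell_1(e),\dots,\ell_{2s+1}(e)$ along the path. The scenarios are all the elements of the links, so

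$$K=|V|+|E|\big((2s+1)(P-1)-1\big)\ge2s|E|.\tag{5}$$

For a matching $T$, the odd links of the edges in $T$ and the even links of the remaining edges are pairwise disjoint. Let $\mathcal M_T$ be the partition consisting of these links and singletons. We say that a partition *splits* a link if no group contains the whole link.

**Lemma 3.** *Let $\kappa=1/(4+8d/h)$ and $\varepsilon\in(0,1)$. If every group of a partition has at most $(1-\varepsilon)K$ scenarios, then at least $\kappa\varepsilon|V|$ edges of $H$ have a split link.*

*Proof.* Let $F$ be the set of these edges, and suppose $|F|<\kappa\varepsilon|V|$. By expansion, the components of $H-F$ with at most $|V|/2$ vertices have total size at most $2|F|/h<|V|$. So one component contains all but at most $2|F|/h$ vertices, and hence all but at most $(1+2d/h)|F|$ edges of $H$. The links of all edges in this component lie in a single group.

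The links of one edge contain $p=(2s+1)(P-1)+1\ge4$ scenarios. Since $H$ has no isolated vertices, $K\ge(p-2)|E|\ge p|V|/4$. The group therefore misses at most

$$p(1+2d/h)|F|<\varepsilon p|V|/4\le\varepsilon K$$

scenarios, a contradiction. □

### 2.4 Complexity

We now prove the two lower bounds.

**Proposition 4.** *Fix $P\ge2$ and $\varepsilon\in(0,1/2)$. Among 0-1 instances with $D_0=0$, $z^*=1$ and $(P-1)n\le(1+\varepsilon)K$, it is NP-hard to distinguish between these cases.*

*(Y) Some partition with groups of size at most $P$ has $D(\mathcal M)=1$.*

*(N) Every partition with groups of size at most $(1-\varepsilon)K$ has $D(\mathcal M)=0$.*

*Consequently, unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm finds a partition with positive improvement whenever $\Delta_P>0$, even if it may use groups of size $\max\{P,\ (1-\varepsilon)K,\ (1-2\varepsilon)(P-1)n\}$.*

*Proof.* Let $s=\lceil1/\varepsilon\rceil$, and apply Lemma 2 with $\eta=\kappa\varepsilon/(2s+1)$. For each link $\ell$, take the test consisting of the unit vectors of the scenarios in $\ell$. Its value on a group $G$ is $1$ if $\ell\subseteq G$ and $0$ otherwise. Apply Lemma 1 to the family

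$$\mathcal A=\big\{\{\ell_i(e):e\in C\}:\ C\in\mathcal C,\ 1\le i\le2s+1\big\}.$$

By (4), $D(\mathcal M)=0$ if $\mathcal M$ splits all the links in some member of $\mathcal A$, and $D(\mathcal M)=1$ otherwise. In particular, $D_0=0$ and $z^*=1$. We have $n=(2s+1)|E|+O(1)$, so (5) gives

$$(P-1)n\le K+|E|+O(1)\le(1+\varepsilon/2)K+O(1).$$

This is at most $(1+\varepsilon)K$ when $|V|$ is large.

In case (Y) of Lemma 2, consider $\mathcal M_T$ and any $C$ and $i$. Choose $e\in C\cap T$ if $i$ is odd, and $e\in C\setminus T$ if $i$ is even. Then $\ell_i(e)$ is a group of $\mathcal M_T$. Hence $D(\mathcal M_T)=1$.

In case (N), let $\mathcal M$ have groups of size at most $(1-\varepsilon)K$. By Lemma 3, there is a position $i$ such that $\ell_i(e)$ is split for at least $\eta|V|$ edges $e$. These edges contain some $C\in\mathcal C$, so $D(\mathcal M)=0$.

For the last statement, note that both $P$ and $(1-2\varepsilon)(P-1)n$ are at most $(1-\varepsilon)K$ on these instances. Evaluating (2) at the output of the algorithm would distinguish the two cases. □

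The bound in terms of $n$ also applies when scenarios greatly outnumber variables. Adding polynomially many scenarios that belong to no link changes neither $n$ nor the formula for $D(\mathcal M)$.

For larger groups we let many links share a variable. Splitting a link will then cost only a small part of the bound.

**Proposition 5.** *There is an absolute constant $c>0$ such that the following holds for every fixed integer $L\ge1$. Among 0-1 instances with $D_0=0$ and $z^*=1$, it is NP-hard to distinguish those with $\Delta_2=1$ from those in which every partition with groups of size at most $Ln$ has $\Delta(\mathcal M)\le1-c/L$.*

*Proof.* Take $P=2$ and $s=3L$, and apply Lemma 2 with $\eta=\kappa/4$. On each path we define two systems of link weights.

- The *odd weights* are all equal to $1$.
- The *even weights* are $2$ on $\ell_2$, $0$ on $\ell_{2s+1}$, and $1$ elsewhere.

Under the odd weights, the odd links form the only matching of weight greater than $s$. They have weight $s+1$, and the even links have weight $s$.

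Under the even weights, a matching of weight greater than $s$ must contain $s$ of the links $\ell_1,\dots,\ell_{2s}$, including $\ell_2$. It therefore contains all the even links. These have weight $s+1$, and the odd links have weight $s$.

For each edge $e$ and parity $\pi$, consider the vectors $u\in\{0,1,2\}^K$ that vanish off the path of $e$ and for which $u_k+u_{k'}$ is at least the $\pi$-weight of every link $\{k,k'\}$ of that path. Let the test $(e,\pi)$ consist of these vectors divided by $rs+1$.

Egerváry's theorem [17, Chapter 17] states that, in a bipartite graph with nonnegative integer weights, the maximum weight of a matching equals the minimum total of a nonnegative integer vector that covers the weights in this sense. Apply it to the links inside a group, and extend the cover by the value $2$ on the rest of the path. It follows that $(rs+1)\tau_{e,\pi}(\mathcal M)$ is the maximum $\pi$-weight of a matching of unsplit links on the path of $e$.

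Apply Lemma 1 to the sets $\{(e,\pi):e\in C\}$, for all $C\in\mathcal C$ and both parities. By (4), $D_0=0$ and $z^*=1$. Also $n=2|E|+O(1)\le3|E|$ when $|V|$ is large, so $Ln\le s|E|\le K/2$.

In case (Y), every test has value at least $s/(rs+1)$ on $\mathcal M_T$. Each of the chosen sets contains a test of value $(s+1)/(rs+1)$. Hence $D(\mathcal M_T)=1$.

In case (N), let $\mathcal M$ have groups of size at most $Ln$. By Lemma 3 with $\varepsilon=1/2$, there is a parity $\pi$ such that at least $\kappa|V|/4$ edges have a split link of parity $\pi$. These edges contain some $C\in\mathcal C$. Each test $(e,\pi)$ with $e\in C$ has value at most $s/(rs+1)$, so

$$D(\mathcal M)\le\frac{rs}{rs+1}\le1-\frac1{4rL}.$$

Since $r$ is an absolute constant, we can take $c=1/(4r)$. □

### 2.5 LP relaxation

Fix $P\ge2$, and write $\bar n=n+1$. Compute optimal multipliers $\lambda_k$ for the partition into singletons, and define

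$$w_k(x)=f_k(x)+\lambda_k^\top x-\min_{x'\in\mathcal X}\big(f_k(x')+\lambda_k^\top x'\big)\ge0.$$

Write $w_G=\sum_{k\in G}w_k$. Replacing $f$ by $w$ in (2) gives exactly $\Delta(\mathcal M)$.

In the following linear program, $G$ ranges over all nonempty sets of at most $P$ scenarios:

$$
\begin{aligned}
\Gamma=\max_{t,\mu,y}\quad&\sum_Gt_G\\
\text{s.t.}\quad&t_G\le y_Gw_G(x)+\mu_G^\top x&&\forall G,\ \forall x\in\mathcal X,\\
&\sum_{G\ni k}y_G\le1&&\forall k\in\mathcal K,\\
&\sum_G\mu_G=0,\qquad y\ge0.
\end{aligned}\tag{6}
$$

The program has polynomial size. Every partition allowed in (3), with its optimal multipliers, gives a feasible solution. Summing the first constraints at an optimal solution of (1) bounds the objective from above. Thus

$$\Delta_P\le\Gamma\le z^*-D_0.\tag{7}$$

If $\Gamma=0$, the partition into singletons solves (3). From now on we assume $\Gamma>0$.

Take an optimal solution of (6). Some $y_G$ is positive, since otherwise the same summation gives $\Gamma\le0$. Add the pairs $(\mu_G,t_G)$ of all sets with $y_G=0$ to the pair of one set with positive weight. This preserves feasibility and value, so we may discard the sets with $y_G=0$. For the remaining sets define

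$$v_G=(\hat\mu_G,\hat t_G)=(\mu_G,t_G)/y_G\in\mathbb Q^{\bar n}.$$

Then $\hat t_G\le w_G(x)+\hat\mu_G^\top x$ for all $x\in\mathcal X$.

A *weighting of value $\gamma$* is a vector $\alpha\ge0$ on these sets with $\sum_G\alpha_Gv_G=(0,\gamma)$. The *load* of scenario $k$ is $\sum_{G\ni k}\alpha_G$. The *components* of $\alpha$ are the connected components of the hypergraph on $\mathcal K$ formed by its support. In particular, $y$ is a weighting of value $\Gamma$ with loads at most one.

**Lemma 6.** *If a weighting has value $\gamma$ and loads at most $\Lambda>0$, then its components form a partition $\mathcal M$ with $\Delta(\mathcal M)\ge\gamma/\Lambda$.*

*Proof.* For a component $B$, put $\mu_B=\Lambda^{-1}\sum_{G\subseteq B}\alpha_G\hat\mu_G$. These multipliers sum to zero. Since $w\ge0$, every $x\in\mathcal X$ satisfies

$$w_B(x)+\mu_B^\top x\ge\frac1\Lambda\sum_{G\subseteq B}\alpha_G\big(w_G(x)+\hat\mu_G^\top x\big)\ge\frac1\Lambda\sum_{G\subseteq B}\alpha_G\hat t_G.$$

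Minimize over $x$ and sum over $B$. □

## 3 Algorithmic Approaches

By Lemma 6, it remains to break a weighting into small components while keeping its multipliers exactly balanced. Both of our algorithms use the following deletion step.

**Lemma 7.** *Let $\alpha$ be a weighting of value $\gamma$. Suppose we are given pairwise disjoint subfamilies of its support, called blocks, with $L\ge2$ members each. In polynomial time one can find a weighting $\alpha'\le\alpha$ of value $(1-1/L)\gamma$ such that all but at most $\bar n$ blocks have a member of weight zero.*

*Proof.* Consider the vectors $p\ge0$, indexed by the members of the blocks, that sum to one on each block and satisfy

$$\sum_Gp_G\alpha_Gv_G=\frac1L\sum_G\alpha_Gv_G,$$

where both sums run over the members of the blocks. They form a polytope containing $p\equiv1/L$. At a vertex, the number of positive coordinates is at most the number of blocks plus $\bar n$. Each block has a positive coordinate, so all but at most $\bar n$ blocks have exactly one, and it equals $1$. Set $\alpha'_G=(1-p_G)\alpha_G$ on the blocks and $\alpha'_G=(1-1/L)\alpha_G$ elsewhere. □

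### 3.1 Grouping at the Threshold

The first algorithm shows that the coefficient $P-1$ in Proposition 4 is best possible.

**Proposition 8.** *For every fixed $P\ge2$ there is a constant $c_P>0$ with the following property. Given an instance and a rational $\varepsilon\in(0,1]$, one can find in polynomial time a partition with groups of size at most $(1+\varepsilon)(P-1)(n+1)+1$ and $\Delta(\mathcal M)\ge c_P\,\varepsilon\,\Delta_P$.*

*Proof.* We start from $\alpha=y$ and proceed in three steps.

*Step 1: Round most of the weights.* Call a set *fractional* if $0<\alpha_G<1$. Call a scenario *busy* if it lies in more than $2P$ fractional sets. Suppose there are $m>2\bar n$ fractional sets. Then fewer than $m/2$ scenarios are busy.

Let the fractional weights vary in $[0,1]$, keeping fixed the other weights, the vector $\sum_G\alpha_Gv_G$ and the loads of the busy scenarios. This imposes fewer than $m$ equations on $m$ variables. A vertex of the resulting polytope therefore has fewer fractional sets. Move to a vertex, and repeat until at most $2\bar n$ fractional sets remain.

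A scenario keeps its initial load up to the first moment at which it is not busy. Afterwards, at most $2P$ of the weights of sets containing it can change. The final loads are therefore at most $2P+1$, and the value is still $\Gamma$.

*Step 2: Remove most intersections.* Form a conflict graph on the sets of weight one, joining two sets if they intersect. Its maximum degree is at most $2P^2$, so its edges can be divided greedily into at most $4P^2$ matchings. For each matching in turn, apply Lemma 7 with $L=2$. The blocks are the edges of the matching whose two ends are still in the support. At the end, the value is at least $2^{-4P^2}\Gamma$, and at most $4P^2\bar n$ conflicts survive.

Call a set in the support *exceptional* if it was fractional after Step 1 or belongs to a surviving conflict. There are at most $(8P^2+2)\bar n$ exceptional sets. The other sets in the support are pairwise disjoint, so an exceptional set meets at most $P$ of them. In a component with more than one set, every set is exceptional or meets an exceptional set. Each component therefore contains at most $b_P\bar n$ sets, where $b_P=(P+1)(8P^2+2)$.

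*Step 3: Shrink each component.* Put $\rho=\varepsilon/b_P$. Separately for each component, with $G$ ranging over its sets, find an optimal vertex of

$$\min\Big\{\sum_Gp_G:\ \sum_Gp_G\alpha_Gv_G=\rho\sum_G\alpha_Gv_G,\ \ 0\le p\le1\Big\}.$$

The point $p\equiv\rho$ is feasible, so at most $\rho b_P\bar n=\varepsilon\bar n$ coordinates of the vertex equal one. At most $\bar n$ lie strictly between zero and one. Replace $\alpha_G$ by $p_G\alpha_G$. This multiplies the value of the weighting by $\rho$ and increases no load.

Every component now contains at most $(1+\varepsilon)\bar n$ sets. A connected union of $m$ sets of size at most $P$ has at most $(P-1)m+1$ elements, which gives the size bound. Lemma 6 and (7) give the improvement, with $c_P=2^{-4P^2}/\big((2P+1)b_P\big)$. □

### 3.2 Approaching the Best Pairing

The second algorithm matches Proposition 5 up to a constant factor in the group size.

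**Proposition 9.** *Given an instance and an integer $L\ge2$, one can find in polynomial time a partition with groups of size at most $10L(n+1)$ and $\Delta(\mathcal M)\ge(1-1/L)\Delta_2$.*

*Proof.* Take $P=2$, and let $\alpha$ be a vertex of the polytope of weightings with value $\Gamma$ and loads at most one. Regard the pairs in its support as the edges of a graph on $\mathcal K$. Components with at most two vertices are already small enough.

Consider a component with $k\ge3$ vertices, $m$ edges and $l$ leaves. Suppose that it contains $q$ singleton sets of the support and $k'$ vertices of load one. Since $\alpha$ is a vertex, the columns of its $m+q$ sets are linearly independent in the tight constraints. Hence $m+q\le k'+\bar n$.

The edge at a leaf has weight less than one, because its other end lies in another edge. So each leaf either has load less than one or belongs to a singleton set of the support. Thus $l\le k-k'+q$, and it follows that $m\le k-l+\bar n$. Therefore

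$$\sum_{i:\,\deg i\ge3}(\deg i-2)=2(m-k)+l\le2\bar n-l .$$

Since $\deg i\le3(\deg i-2)$ when $\deg i\ge3$, the degrees different from two sum to at most $3(2\bar n-l)+l\le6\bar n$. Cutting the component at the vertices with these degrees divides its edges into at most $3\bar n$ *threads*. A thread is a path, possibly closed, whose interior vertices have degree two. A component that is a cycle counts as one thread.

Along every thread, form blocks of $L$ consecutive edges, with fewer than $L$ edges left over. Apply Lemma 7 to all these blocks. By Lemma 6 and (7), the components of the new weighting have improvement at least $(1-1/L)\Delta_2$.

It remains to bound the size of a new component. Call a block *broken* if it has lost an edge. At most $\bar n$ blocks are unbroken. On each thread, the surviving edges form runs separated by deleted edges. A run with deleted edges on both sides is an entire component. Any other component can contain only the runs at the two ends of the thread. In either case, the component contains edges from at most two broken blocks of that thread.

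Each thread thus contributes at most $3(L-1)$ edges from broken blocks and left-over edges. A new component has at most $9\bar n(L-1)+\bar nL$ edges, and hence at most $10L\bar n$ vertices. □

## 4 Conclusion

Unless $\mathsf P=\mathsf{NP}$, the matching algorithm of [14] has no counterpart for the optimized dual bound, even approximately and even with groups containing almost all scenarios. The relevant scale is the number of first-stage variables. For explicitly listed feasible sets and fixed $P$, constant factor approximation becomes possible at group size asymptotically $(P-1)n$. For pairs, the unavoidable loss at group size $Ln$ is $\Theta(1/L)$.

These are worst case results, and they do not conflict with the good performance of grouping on the test instances in [14]. They also depend on the requirement that the groups form a partition. By (7), overlapping groups of size $P$, with each scenario's cost shared among them, give a polynomially computable bound that is at least as strong as that of every partition with the same group size. Sharing costs among overlapping subproblems is a familiar device [3, 12, 16], and our results give a complexity reason to prefer it when multipliers are optimized. We have not tried to optimize $c$ or $c_P$. The exact approximation ratio as a function of the group size remains open, as does the analogue of Proposition 9 for $P\ge3$.
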